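\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Mc{\mathcal{M}}
\def\Oc{\mathcal{O}}
\def\Uc{\mathcal{U}}
\def\d{\mathrm{d}}
\def\gP{\gamma_{\mathrm P}}
\newcommand{\Diag}{\mathrm{Diag}}

\begin{document}

\title{Optimal ESG disclosure contracts with correlated signals\\ and constrained effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the continuous-time problem of a principal who rewards $n$ agents for ESG disclosure. All parties have exponential utility, the signals and traded factors have any constant non-degenerate covariance, and effort costs are only lower semicontinuous and superlinear, so that effort may be constrained. We describe all optimal contracts, with no integrability restriction, through the maximisers of an explicit function of $n$ variables. This extends the theorem of Ben Tahar, Possama\"i, and Tan, which covers independent signals, one factor, and signed effort with quadratic cost. We then treat quadratic costs with non-negative effort, a case they left open. The principal may now leave some agents idle, with strictly negative own-signal loadings, even when the agents are identical and the signed solution makes them all work. Excluding negative own-signal loadings costs at most the fraction $(\gP/(\gP+2\bar\gamma))^2$ of the surplus from effort, where $\gP$ is the principal's risk aversion and $\bar\gamma$ the harmonic mean of the agents' risk aversions. This constant is sharp when the team size is unrestricted. The optimal surplus is NP-hard to compute, already in the original one-factor model. Yet, for any covariance and any positive integer $\kappa$, a fraction $1-8/\kappa$ of it is reached by solving at most $8^\kappa$ concave programmes and rounding.
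\end{abstract}

\section{Introduction}

Investors rely on climate and ESG data, see Krueger, Sautner, and Starks \cite{KSS}, although the available measures disagree widely, see Berg, K\"olbel, and Rigobon \cite{BKR}. A platform that wants better data must pay for an effort it cannot observe. It must also decide who bears the risk that such payments create.

\medskip
Ben Tahar, Possama\"i, and Tan \cite{BPT} study this question with a risk-averse principal and $n$ heterogeneous agents. Each agent controls the drift of one signal at a quadratic cost. The signals are mutually independent and are correlated with a single traded factor. Their main result \cite[Theorem 2.1]{BPT} gives a linear contract, optimal within a class defined by moment and martingale conditions, whose $n^2+n$ coefficients maximise a concave quadratic function. An agent's loading on his own signal can be negative, in which case he is induced to degrade that signal. The authors identify the constraint of non-negative effort as the next problem to address. They also note that actual ESG signals may be correlated with one another.

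\medskip
We remove both restrictions. Theorem \ref{th:main} allows any number of factors, any constant non-degenerate covariance, and any lower semicontinuous superlinear costs, possibly infinite outside a constraint set. It identifies every optimal contract among all measurable ones. Once the own-signal loadings are fixed, all other loadings are explicit, and the principal is left with a maximisation over $\R^n$. For signed effort and quadratic costs, the optimal contract is unique and is given by one $n\times n$ linear system.

\medskip
The remaining results concern quadratic costs and non-negative effort. One might expect to obtain the solution by constraining the own-signal loadings to be non-negative in the concave programme of \cite{BPT}. This fails, because the problem is no longer concave. An agent who cannot work less than zero can be given a negative loading at no further incentive cost, and he then becomes a useful insurer for the team. No optimal own-signal loading is ever zero. Moreover, the constraint can change the optimum even when the signed solution satisfies it strictly. For identical agents in the one-factor model, we determine exactly when this happens and how many agents should work.

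\medskip
For heterogeneous teams, we measure the effect by the surplus from effort, that is, the principal's gain in certainty equivalent over efficient risk sharing with no effort. The best linear contract with non-negative own-signal loadings loses at most the fraction
\[
\bigg(\frac{\gP}{\gP+2\bar\gamma}\bigg)^2,\qquad \bar\gamma\coloneqq \frac{n}{\sum_{i=1}^n1/\gamma_i},
\]
of this surplus. The bound is approached by large teams in the model of \cite{BPT}. Choosing the idle agents is a combinatorial problem. We show that it is NP-hard, and give an approximation scheme whose guarantee does not depend on any parameter of the model.

\medskip
Several strands of earlier work enter the paper. The optimality of linear contracts under exponential utility is due to Holmstr\"om and Milgrom \cite{HM}. It was extended to teams by Koo, Shim, and Sung \cite{Koo} and by \'Elie and Possama\"i \cite{EP}, whose framework allows correlated outputs. The general reformulation of Hern\'andez Santib\'a\~nez \cite{HS}, on which \cite{BPT} relies, assumes moment bounds and a unique pointwise best response. We need neither. Our proof combines the martingale form of incentive compatibility, as in Sannikov \cite{San}, with H\"older's inequality, which Martin and R\'eveillac \cite{MR} use in reverse form for the first-best problem. The risk-sharing benchmark is that of Wilson \cite{Wil}. Our idle agents play the part of the budget breaker of Holmstr\"om \cite{Hol}, and unequal treatment of identical agents arises for a different reason in Winter \cite{Win}. For risk-neutral agents with binary actions and limited liability, hardness and approximation results are given by D\"utting, Ezra, Feldman, and Kesselheim \cite{DEFK}. Our scheme uses concave envelopes, in the spirit of Aubin and Ekeland \cite{AE}, and the pipage rounding of Ageev and Sviridenko \cite{AS}.

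\medskip
Linearity itself is therefore not new. What we add is, first, the explicit description of all optimal contracts in this generality; second, the structure of the solution under non-negative effort, with the sharp bound above; and third, the complexity of computing that solution.

\medskip
Section \ref{sec:model} sets out the model and the main theorem. Section \ref{sec:sign} is devoted to non-negative effort, for homogeneous and then heterogeneous teams. The longer proofs are in Appendix \ref{sec:proofs}.

{\small\paragraph{Notation and conventions.}
We write $\N^\star$ for the positive integers and $[n]\coloneqq\{1,\dots,n\}$. The symbols $1_n$, $\mathrm I_n$, $J_n$ and $e_i$ stand for the vector of ones, the identity matrix, the matrix of ones and the canonical basis vectors. For a positive semidefinite matrix $M$, we set $\|x\|_M^2\coloneqq x^\top Mx$. Subvectors and principal submatrices indexed by $A\subset[n]$ are written $x_A$ and $M_{A,A}$. The order $\ge$ is entrywise, and $\succeq$ is the order of quadratic forms. The stochastic exponential is $\Ec$. Identities between processes hold $\d t\otimes\d\P$--a.e.}

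\section{Principal--multiagent model}\label{sec:model}

Fix $n\in\N^\star$, $d\in\N$ and $T>0$. On $(\Omega,\Fc,\P)$, let $X=(Q,R)$ be an $\R^{n+d}$-valued Brownian motion with covariance matrix $\Sigma\succ0$, started from $(q_0,0)$, and let $(\Fc_t)_{t\in[0,T]}$ be its completed filtration. The process $Q^i$ is the signal of agent $i$, and $R$ collects the centred log-returns of $d$ traded factors. We denote by $\Pi\succ0$ the upper-left $n\times n$ block of $\Sigma^{-1}$.

\medskip
We call \emph{one-factor model} the setting of \cite{BPT}. There $d=1$, $R_t=\log(S_t/S_0)-(\mu-\sigma^2/2)t$ and, for some $\sigma>0$, $\nu_i>0$ and $\rho_i\in(-1,1)$,
\[
\Sigma_{i,j}=\nu_i^2\mathbf 1_{\{i=j\}},\quad \Sigma_{i,n+1}=\frac{\nu_i\rho_i\sigma}{\sqrt n},\quad \Sigma_{n+1,n+1}=\sigma^2,\quad (i,j)\in[n]^2.
\]
Inverting the Schur complement of $\sigma^2$ gives in this case
\begin{equation}\label{eq:Pi}
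\Pi_{i,j}=\frac1{\nu_i\nu_j}\bigg(\mathbf 1_{\{i=j\}}+\frac{\rho_i\rho_j}{n-\|\rho\|^2}\bigg).
\end{equation}

\subsection{Problem of the agents}

Agent $i$ has risk aversion $\gamma_i>0$, a reservation certainty equivalent $r_i\in\R$, and a cost $k_i:\R\to\R\cup\{+\infty\}$. Throughout, we assume that
\begin{equation}\label{eq:cost}
k_i\text{ is lower semicontinuous},\qquad k_i\not\equiv+\infty,\qquad \lim_{|a|\to\infty}\frac{k_i(a)}{|a|}=+\infty.
\end{equation}
In particular, $k_i$ is bounded below. For $a\in\R^n$, put $\bar a\coloneqq(a,0)\in\R^{n+d}$. The set $\Ac$ of joint actions consists of the predictable $\R^n$-valued processes $\alpha$ such that $k_i(\alpha^i)<\infty$ for all $i$, $\int_0^T\|\alpha_t\|^2\d t<\infty$, and
\[
\frac{\d\P^\alpha}{\d\P}\coloneqq\Ec\bigg(\int_0^\cdot\Sigma^{-1}\bar\alpha_t\cdot\d X_t\bigg)_T
\]
defines a probability measure. Under $\P^\alpha$, the process $N^\alpha\coloneqq X-X_0-\int_0^\cdot\bar\alpha_t\d t$ is a Brownian motion with covariance $\Sigma$. We set $K_t^{i,\alpha}\coloneqq\int_0^tk_i(\alpha^i_s)\d s$.

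\medskip
A contract is any $\Fc_T$-measurable $\R^n$-valued random vector $\xi$. It is expressed in cash, so the token position of \cite{BPT} is $\xi/S_T$. The utility of agent $i$ is
\[
U^i(\xi,\alpha)\coloneqq-\E^{\P^\alpha}\big[\exp\big(-\gamma_i(\xi^i-K_T^{i,\alpha})\big)\big]\in[-\infty,0).
\]
We say that $(\xi,\alpha)$ is \emph{admissible} if $\alpha\in\Ac$ is a Nash equilibrium in which all agents participate. That is, for every $i\in[n]$, we have $U^i(\xi,\alpha)\ge-\mathrm e^{-\gamma_ir_i}$, and $U^i(\xi,\alpha)\ge U^i(\xi,\beta)$ whenever $\beta\in\Ac$ differs from $\alpha$ only in coordinate $i$.

\subsection{Problem of the principal}

As in \cite{BPT}, the principal has risk aversion $\gP>0$ for her payoff per agent, and she selects the equilibrium. With $\gamma_0\coloneqq\gP/n$ and $w\coloneqq(1_n,0)\in\R^{n+d}$, her value is
\[
V_{\mathrm P}\coloneqq\sup_{(\xi,\alpha)\text{ admissible}}-\E^{\P^\alpha}\big[\exp\big(-\gamma_0(w\cdot X_T-1_n\cdot\xi)\big)\big].
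\]

\subsubsection{Reduction to the own-signal loadings}

Give the index $0$ to the principal, and define the risk tolerances and their shares by
\[
\tau_i\coloneqq\frac1{\gamma_i},\quad \tau\coloneqq\sum_{j=0}^n\tau_j,\quad \theta_i\coloneqq\frac{\tau_i}\tau,\quad i\in\{0,\dots,n\},\qquad \theta\coloneqq(\theta_1,\dots,\theta_n)^\top.
\]
Introduce also the $n\times n$ matrices
\[
G_{i,j}\coloneqq\tau_i\Pi_{i,j}\big(\mathbf 1_{\{i=j\}}-\theta_j\big),\quad \Delta\coloneqq\Diag[\Delta_1,\dots,\Delta_n],\quad\Delta_i\coloneqq\tau_i\Pi_{i,i},\quad L_{i,j}\coloneqq\frac{\sqrt{\theta_i\theta_j}\,\Pi_{i,j}}{\sqrt{\Pi_{i,i}\Pi_{j,j}}}.
\]
The matrix $L$ is positive definite with diagonal $\theta$. Therefore
\begin{equation}\label{eq:G}
G=\Delta^{1/2}(\mathrm I_n-L)\Delta^{1/2},\qquad \mathrm{Tr}[L]=1-\theta_0,\qquad \theta_0\Delta\preceq G\preceq\Delta.
\end{equation}
For $b\in\R^n$, let $\lambda\coloneqq G^{-1}(b-\theta)$ and, with the convention $\lambda_0e_0=0$,
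\begin{equation}\label{eq:z}
z^i(b)\coloneqq\theta_iw+\tau_i\Sigma^{-1}\bigg(\lambda_ie_i-\sum_{j=1}^n\theta_j\lambda_je_j\bigg)\in\R^{n+d},\quad i\in\{0,\dots,n\}.
\end{equation}

\begin{lemma}[Risk cost of incentives]\label{lem:risk}
The family $(z^i(b))_{0\le i\le n}$ satisfies the constraints
\begin{equation}\label{eq:feas}
\sum_{i=0}^nz^i=w,\qquad z^i\cdot e_i=b_i,\quad i\in[n].
\end{equation}
Every family satisfying \eqref{eq:feas} obeys
\[
\sum_{i=0}^n\gamma_i\|z^i\|_\Sigma^2=\frac{\|w\|_\Sigma^2}\tau+\|b-\theta\|_{G^{-1}}^2+\sum_{i=0}^n\gamma_i\|z^i-z^i(b)\|_\Sigma^2.
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:z} gives $w$, and $z^i(b)\cdot e_i=\theta_i+(G\lambda)_i=b_i$. Next, the vector $\gamma_i\Sigma z^i(b)-\lambda_ie_i=\Sigma w/\tau-\sum_j\theta_j\lambda_je_j$ does not depend on $i$. Under \eqref{eq:feas}, it follows that
\[
\sum_{i=0}^n\gamma_i\Sigma z^i(b)\cdot z^i=\frac{\|w\|_\Sigma^2}\tau+\lambda\cdot(b-\theta).
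\]
This applies both to $z$ and to $z(b)$. Expanding $\sum_i\gamma_i\|z^i-z^i(b)\|^2_\Sigma$ gives the identity.
\end{proof}

Let $k_i^\ast(t)\coloneqq\max_{a\in\R}\{at-k_i(a)\}$, and let $\hat A_i(t)$ be the set of maximisers. By \eqref{eq:cost}, $k_i^\ast$ is finite and convex, and $\hat A_i$ has non-empty values, has a closed graph, and is locally bounded. Define
\begin{equation}\label{eq:Psi}
h_i(t)\coloneqq\max_{a\in\hat A_i(t)}\{a-k_i(a)\},\qquad \Psi(b)\coloneqq\sum_{i=1}^nh_i(b_i)-\frac12\|b-\theta\|_{G^{-1}}^2.
\end{equation}
Each $h_i$ is upper semicontinuous and at most $k_i^\ast(1)$, so the maximisers of $\Psi$ form a non-empty compact set. We call $(b,a)\in\R^n\times\R^n$ \emph{compatible} if each $a_i$ attains the maximum defining $h_i(b_i)$. We let $\Mc$ be the bounded set of compatible pairs for which $b$ maximises $\Psi$.

\paragraph{How to read the reduced objective.}
Efficient risk sharing gives agent $i$ the share $\theta_i$ of every signal. The quadratic term in \eqref{eq:Psi} is the smallest extra risk premium needed to move the own-signal loadings from $\theta$ to $b$. The term $h_i(b_i)$ is the output, net of cost, that the loading $b_i$ induces.

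\subsubsection{General optimal contract}

For a bounded predictable process $(b,a)$ with compatible values, set
\begin{equation}\label{eq:xi}
\xi^i(b,a)\coloneqq r_i+\int_0^Tz^i(b_t)\cdot(\d X_t-\bar a_t\d t)+\int_0^T\Big(k_i(a^i_t)+\frac{\gamma_i}2\|z^i(b_t)\|_\Sigma^2\Big)\d t,\quad i\in[n].
\end{equation}
This is an affine function of $X_T$ when $(b,a)$ is constant. Finally, let
\[
\Uc(x)\coloneqq-\exp\bigg(-\gamma_0\bigg(1_n\cdot(q_0-r)-\frac{T\|w\|_\Sigma^2}{2\tau}+Tx\bigg)\bigg),\quad x\in\R.
\]

\begin{theorem}\label{th:main}
Let $\Sigma\succ0$ and let the costs satisfy \eqref{eq:cost}.
\begin{itemize}
\item[$(i)$] For every constant compatible pair $(b,a)$, the pair $(\xi(b,a),a)$ is admissible and gives the principal the utility $\Uc(\Psi(b))$.
\item[$(ii)$] One has $V_{\mathrm P}=\Uc(\max\Psi)$. In particular, each point of $\Mc$ yields an optimal linear contract.
\item[$(iii)$] A pair $(\xi,\alpha)$ is admissible and optimal if and only if $\xi=\xi(b,\alpha)$ for a predictable process $b$ such that $(b,\alpha)$ takes its values in $\Mc$.
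\end{itemize}
\end{theorem}

The proof is in Appendix \ref{sec:proofs}. In \cite{BPT}, the stochastic exponential attached to the principal's exposure is assumed to be a true martingale. We do without this assumption by showing that the total certainty equivalent of the $n+1$ parties, net of the output and costs already accrued, is automatically bounded above.

\subsubsection{First-order conditions}

From now on, costs are quadratic. Let $c_i>0$ and $C\coloneqq\Diag[c_1,\dots,c_n]$. For $A\subset[n]$, define
\[
\Psi_A(b)\coloneqq\sum_{i\in A}\frac{1-(1-b_i)^2}{2c_i}-\frac12\|b-\theta\|_{G^{-1}}^2.
\]
Let $\lambda^A\in\R^n$ vanish outside $A$ and be given on $A$ by $\lambda^A_A\coloneqq((C+G)_{A,A})^{-1}(1_n-\theta)_A$.

\begin{proposition}[Closed forms]\label{prop:FOC}
The unique maximiser of $\Psi_A$ and its maximum are
\begin{equation}\label{eq:bA}
b^A\coloneqq\theta+G\lambda^A,\qquad v_A\coloneqq\frac12\bigg(\sum_{i\in A}\frac1{c_i}-(1_n-\theta)\cdot\lambda^A\bigg),
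\end{equation}
and $b_i^A=1-c_i\lambda_i^A$ for $i\in A$. If effort is signed, meaning that $k_i(a)=c_ia^2/2$ on $\R$, then the only optimal contract is $\xi(b^{[n]},C^{-1}b^{[n]})$.
\end{proposition}

\begin{proof}
The function $\Psi_A$ is a strictly concave quadratic. In terms of $\lambda=G^{-1}(b-\theta)$, its first-order conditions are $c_i\lambda_i=1-b_i$ on $A$ and $\lambda_i=0$ elsewhere. They give $\lambda=\lambda^A$ and $2\Psi_A(b^A)=\sum_{i\in A}1/c_i-\|\lambda^A\|^2_{C+G}=2v_A$. For signed effort, $\hat A_i(t)=\{t/c_i\}$ and $\Psi=\Psi_{[n]}$. Thus $\Mc$ is a single point, and Theorem \ref{th:main}.$(iii)$ applies.
\end{proof}

\begin{remark}[The one-factor model]
With $z^0=w-\sum_{i\ge1}z^i$, the function $f$ of {\rm\cite{BPT}} satisfies $nf=\sum_{i\ge1}h_i(z^i\cdot e_i)-\frac12\sum_{i\ge0}\gamma_i\|z^i\|_\Sigma^2$. By Lemma {\rm\ref{lem:risk}}, the contract of Proposition {\rm\ref{prop:FOC}} is then that of {\rm\cite[Theorem 2.1]{BPT}}.

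Here we read that theorem as a statement on contracts written on $(Q,S)$, which are the integrators used in its proof. The filtration of {\rm\cite{BPT}} is generated by $2n$ Brownian motions $(B^i,W^i)$. If all of them are contractible, Theorem {\rm\ref{th:main}} still applies, with $d=n$ and $R^i=\rho_iB^i+(1-\rho_i^2)^{1/2}W^i$. In that case, \eqref{eq:Pi} must be replaced by the diagonal matrix with entries $1/(\nu_i^2(1-\rho_i^2))$.
\end{remark}

\section{Sign structure of the maximiser under non-negative effort}\label{sec:sign}

In this section, $k_i(a)=c_ia^2/2$ for $a\ge0$ and $k_i(a)=+\infty$ for $a<0$. The response to the loading $t$ is $\max\{t,0\}/c_i$, so that
\[
h_i(t)=\frac{1-(1-t)^2}{2c_i}\mathbf 1_{\{t\ge0\}}.
\]
We call agent $i$ \emph{active} if $b_i>0$, and \emph{idle} otherwise. Three values are to be compared:
\[
v^\star\coloneqq\max_{b\in\R^n}\Psi(b),\qquad v^{\mathrm{sg}}\coloneqq v_{[n]},\qquad v^{\mathrm{pos}}\coloneqq\max_{b\ge0}\Psi(b).
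\]
Since $\Uc(0)$ is the principal's utility under zero effort and efficient risk sharing, $v^\star$ is the optimal \emph{surplus from effort} per unit of time. The value $v^{\mathrm{sg}}$ is its counterpart in the signed model. As $\Psi\ge\Psi_{[n]}$ with equality on $\{b\ge0\}$, and $\Psi(\theta)>0$, we have
\begin{equation}\label{eq:order}
0<v^{\mathrm{pos}}\le v^{\mathrm{sg}}\le v^\star.
\end{equation}
The function $h_i$ has a convex kink at $0$, whose effect is described by the next lemma.

\begin{lemma}[Concave envelope]\label{lem:env}
Let $D>0$, $u\in\R$ and $g(t)\coloneqq h_i(t)-(t-u)^2/(2D)$. Put
\[
s\coloneqq\sqrt{1+D/c_i},\qquad t^-\coloneqq1-s<0,\qquad t^+\coloneqq1-1/s\in(0,1),\qquad \beta\coloneqq h_i(t^+).
\]
The concave envelope $\hat g$ of $g$ is affine on $[t^-,t^+]$ and equals $g$ outside $(t^-,t^+)$. On $(t^-,t^+)$, one has $g<\hat g\le g+\beta$. Moreover, $(t^+)^2/D\le\beta/2$.
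\end{lemma}

\begin{proof}
We have $D=c_i(s^2-1)$, $t^+-t^-=(s^2-1)/s$ and $\beta=(s^2-1)/(2c_is^2)$. Hence
\[
g'(t^+)-g'(t^-)=\frac1{c_is}-\frac{t^+-t^-}D=0,\qquad g(t^+)-g(t^-)-g'(t^-)(t^+-t^-)=\beta-\frac{(t^+-t^-)^2}{2D}=0.
\]
The tangents at $t^-$ and $t^+$ thus coincide. Since $g$ is strictly concave on each half-line, this identifies $\hat g$ and shows that $g<\hat g$ on $(t^-,t^+)$. On that interval, the chord of $h_i$ is at most $\beta\le h_i+\beta$, and the chord of the concave quadratic part lies below that part. Thus $\hat g\le g+\beta$. Finally, $(t^+)^2/D=2\beta/(s+1)^2$.
\end{proof}

We call $A\subset[n]$ \emph{consistent} if $A=\{i:b_i^A>0\}$.

\begin{proposition}[Active and idle agents]\label{prop:sign}
Let $s_i\coloneqq\sqrt{1+1/(c_i(G^{-1})_{i,i})}$, $i\in[n]$.
\begin{itemize}
\item[$(i)$] If $b$ maximises $\Psi$, then for each $i$, either $b_i\le1-s_i<0$ or $b_i\ge1-1/s_i>0$.
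\item[$(ii)$] The maximisers of $\Psi$ are the vectors $b^A$, where $A$ maximises $v_A$ among consistent sets.
\item[$(iii)$] If $\Pi\ge0$, then $v^\star=\max_{A\subset[n]}v_A$ and every maximising set is consistent. This covers the one-factor model when the $\rho_i$ have a common sign.
\item[$(iv)$] If the signed solution $b^{[n]}$ has a non-positive entry, then $v^\star>v^{\mathrm{sg}}$ and every maximiser of $\Psi$ has a strictly negative entry.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ As a function of $b_i$ alone, $\Psi$ is a constant plus a function $g$ as in Lemma \ref{lem:env}, with $D=1/(G^{-1})_{i,i}$. On $(t^-,t^+)$, we have $g<\hat g\le\max\{g(t^-),g(t^+)\}$.

\medskip
$(ii)$ Let $b$ be a maximiser and $A\coloneqq\{i:b_i>0\}$. By $(i)$, $\Psi=\Psi_A$ near $b$, so $b=b^A$ and $A$ is consistent. Conversely, $\Psi(b^A)=v_A$ for each consistent $A$.

\medskip
$(iii)$ The matrix $(C+G)_{A,A}$ is positive definite with non-positive off-diagonal entries, so its inverse is entrywise non-negative, see Berman and Plemmons \cite[Chapter 6]{BP}. Hence $\lambda^A\ge0$, and $b^A_i\le\theta_i<1$ for $i\notin A$. A termwise comparison then gives $\Psi(b^A)\ge\Psi_A(b^A)=v_A$. With $(ii)$, this proves the formula for $v^\star$. If $v_A=v^\star$, the comparison is an equality, which forces $b^A_i\ge0$ on $A$ and $b^A_i\le0$ elsewhere. These inequalities are strict by $(i)$.

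\medskip
$(iv)$ The set $[n]$ is not consistent, so the second claim follows from $(i)$ and $(ii)$. In $v^\star\ge\Psi(b^{[n]})\ge v^{\mathrm{sg}}$, the first inequality is strict if $b^{[n]}$ has a zero entry, and the second if it has a negative one.
\end{proof}

\subsection{Homogeneous case}

Consider the one-factor model with $c_i\equiv c$, $\gamma_i\equiv\gamma$, $\nu_i\equiv\nu$ and $\rho_i\equiv\rho$. For $m\in\{0,\dots,n\}$, set
\[
\phi\coloneqq c\gamma\nu^2,\quad \eta\coloneqq\frac{\rho^2}{n(1-\rho^2)},\quad \vartheta\coloneqq\frac{\gP}{n(\gamma+\gP)},\quad E_m\coloneqq\phi+1-\vartheta+\eta(1-m\vartheta).
\]
Let $m^\star$ be the smallest $m\in\{0,\dots,n-1\}$ such that
\begin{equation}\label{eq:break}
E_mE_{m+1}<\phi(1-\vartheta)^2E_0,
\end{equation}
and let $m^\star\coloneqq n$ if there is none.

\begin{proposition}[Homogeneous closed forms and symmetry breaking]\label{prop:hom}
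It is optimal to make any $m^\star$ of the agents active and the others idle, with respective own-signal loadings
\[
1-\frac{\phi(1-\vartheta)}{E_{m^\star}}\qquad\text{and}\qquad \vartheta-\frac{m^\star\vartheta\eta(1-\vartheta)}{E_{m^\star}}.
\]
Furthermore, the following hold.
\begin{itemize}
\item[$(i)$] The symmetric contract of {\rm\cite{BPT}} always induces strictly positive efforts. It fails to be optimal if and only if \eqref{eq:break} holds for $m=n-1$.
\item[$(ii)$] If $m^\star<n$, then $m^\star\ge n/2$, $n\ge3$, $\gP>\gamma$ and $\rho^2>n/(n+1)$.
\item[$(iii)$] Let $n\ge3$. If successively $\gP\to\infty$, $\rho^2\to1$ and $\phi\to\infty$, then eventually $m^\star=n-1$, and $v^\star/v^{\mathrm{sg}}\to n(n-1)/(2n-1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $\theta=\vartheta1_n$ and $\Pi=\nu^{-2}(\mathrm I_n+\eta J_n)\ge0$, so
\begin{equation}\label{eq:Ghom}
G=\frac{(1-\vartheta+\eta)\mathrm I_n-\vartheta\eta J_n}{\gamma\nu^2}.
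\end{equation}
If $|A|=m$, then $\lambda_i^A=\phi(1-\vartheta)/(cE_m)$ on $A$. Formula \eqref{eq:bA} gives the stated loadings, and the value $v_m\coloneqq v_A$ satisfies
\[
2cv_m=m\bigg(1-\frac{\phi(1-\vartheta)^2}{E_m}\bigg),\qquad 2c(v_{m+1}-v_m)=1-\frac{\phi(1-\vartheta)^2E_0}{E_mE_{m+1}}.
\]
The increments are non-increasing in $m$, so $m^\star$ is the largest maximiser of $v_m$. Proposition \ref{prop:sign}.$(iii)$ and the inequality $E_n>\phi$ give the first claim and $(i)$.

\medskip
$(ii)$ Let $m=m^\star<n$. From $E_0(E_0-(2m+1)\vartheta\eta)\le E_mE_{m+1}<\phi E_0$, we obtain
\[
\eta\big((2m+1)\vartheta-1\big)>1-\vartheta.
\]
Thus $2n>2m+1>1/\vartheta>n$, which gives $m\ge n/2$, $n\ge2$ and $\gP>\gamma$. Since $(2m+2)\vartheta<2$, we also get $\eta>1$, that is, $\rho^2>n/(n+1)$. If $n=2$, then $m=1$, and \eqref{eq:break} contradicts $E_1>(1-\vartheta)E_0$ and $E_2>\phi$.

\medskip
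$(iii)$ In this limit, $2cv_m\to m$ for $m<n$, whereas $2cv_n\to2-1/n<n-1$.
\end{proof}

\paragraph{How to read the homogeneous solution.}
Among identical agents, idleness requires a strong correlation with the factor and a principal who is more risk-averse than the agents. For example, take $n=6$, $c=\gamma=1$, $\nu=3$, $\gP=9$ and $\rho^2=120/121$. The signed solution gives each agent an own-signal loading of about $0.354$. Under non-negative effort, five agents receive about $0.485$ and the sixth about $-0.709$.

\subsection{Heterogeneous case: the value of negative loadings}

We return to a general $\Sigma\succ0$. With $\bar\gamma$ the harmonic mean of $\gamma_1,\dots,\gamma_n$, we have $\theta_0=\bar\gamma/(\bar\gamma+\gP)$. Set
\[
\omega\coloneqq\frac{1-\theta_0}{1+\theta_0}=\frac{\gP}{\gP+2\bar\gamma}.
\]

\begin{theorem}[Sharp loss bound]\label{th:loss}
For quadratic costs and non-negative effort,
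\[
(1-\omega^2)v^\star\le v^{\mathrm{pos}}\le v^{\mathrm{sg}}\le v^\star.
\]
For any given $\gP>0$ and $\bar\gamma>0$, there is a sequence of one-factor models, with $n\to\infty$, in which $b^{[n]}>0$ and $v^{\mathrm{pos}}/v^\star=v^{\mathrm{sg}}/v^\star\to1-\omega^2$.
\end{theorem}

\begin{proof}
\emph{Step $1$: the bound.} We use Wielandt's inequality, see Horn and Johnson \cite[Section 7.4]{HJ}: if a symmetric matrix $B$ has its spectrum in $[p,q]\subset(0,\infty)$ and $y\cdot y'=0$, then $|y^\top By'|\le\frac{q-p}{q+p}\|y\|_B\|y'\|_B$.

\medskip
Let $b$ maximise $\Psi$. Write $b-\theta=x+x'$, with $x$ supported on the active agents and $x'$ on the idle ones. The vectors $\Delta^{-1/2}x$ and $\Delta^{-1/2}x'$ are orthogonal, and by \eqref{eq:G} the spectrum of $(\mathrm I_n-L)^{-1}$ lies in $[1,1/\theta_0]$. With $t\coloneqq1-\omega^2$, we deduce
\[
\|b-\theta\|_{G^{-1}}^2\ge\|x\|_{G^{-1}}^2-2\omega\|x\|_{G^{-1}}\|x'\|_{G^{-1}}+\|x'\|_{G^{-1}}^2\ge t\|x\|_{G^{-1}}^2.
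\]
The vector $\theta+tx$ is non-negative, and $h_i(\theta_i+tx_i)\ge th_i(b_i)$ for every $i$. For an active agent, this follows from the concavity of $h_i$ on $[0,\infty)$ and $h_i(\theta_i)>0$. For an idle agent, it reads $h_i(\theta_i)\ge0$. Hence
\[
v^{\mathrm{pos}}\ge\Psi(\theta+tx)\ge t\sum_{i=1}^nh_i(b_i)-\frac{t^2}2\|x\|_{G^{-1}}^2\ge tv^\star.
\]
The other inequalities are \eqref{eq:order}.

\medskip
\emph{Step $2$: sharpness.} Fix $\ell\in(\omega,1)$ and $\varepsilon>0$. Take $n=2m$, $\gamma_i=\bar\gamma$, $\rho_i=n/\sqrt{1+n^2}$ and $\nu_i^2=(1+n)/\bar\gamma$. Let $c_i=1/\varepsilon$ for $i\le m$ and $c_i=1/(\varepsilon\ell)$ for $i>m$. Then \eqref{eq:Ghom} holds with $\eta=n$ and $\vartheta=(1-\theta_0)/n$. Identify vectors that are constant on each half of the team with elements of $\R^2$. On such vectors, $C$ acts as $\bar C\coloneqq\Diag[1/\varepsilon,1/(\varepsilon\ell)]$, and $G$ acts as a matrix which converges, as $m\to\infty$, to
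\[
\bar G\coloneqq\mathrm I_2-\frac{1-\theta_0}2J_2=\frac{1+\theta_0}2\begin{pmatrix}1&-\omega\\-\omega&1\end{pmatrix}.
\]
Now use \eqref{eq:bA}, $\vartheta\to0$, and $(\bar C+\bar G)^{-1}=\bar C^{-1}-\bar C^{-1}\bar G\bar C^{-1}+\Oc(\varepsilon^3)$. We get
\begin{gather*}
\lim_{m\to\infty}b^{[n]}=\varepsilon\frac{1+\theta_0}2\begin{pmatrix}1-\omega\ell\\\ell-\omega\end{pmatrix}+\Oc(\varepsilon^2),\\
\lim_{m\to\infty}\frac{v_{[n]}}m=\varepsilon^2\frac{1+\theta_0}4(1-2\omega\ell+\ell^2)+\Oc(\varepsilon^3),\qquad \lim_{m\to\infty}\frac{v_{[m]}}m=\varepsilon^2\frac{1+\theta_0}4+\Oc(\varepsilon^3).
\end{gather*}
For $\varepsilon$ small and then $m$ large, $b^{[n]}>0$, so $v^{\mathrm{pos}}=v^{\mathrm{sg}}$. By Proposition \ref{prop:sign}.$(iii)$, $v^{\mathrm{sg}}/v^\star\le v_{[n]}/v_{[m]}$, and the last ratio is arbitrarily close to $1-2\omega\ell+\ell^2$. It remains to let $\ell\downarrow\omega$.
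\end{proof}

\subsection{Heterogeneous case: choosing the idle agents}

Proposition \ref{prop:sign} leaves a search over subsets of $[n]$. Unless $\mathrm P=\mathrm{NP}$, no formula computable in polynomial time can replace it.

\begin{theorem}[Hardness]\label{th:hard}
Fix a rational $\gP>0$ and let $\gamma_i=1$ for all $i\in[n]$. Take as input rational $c_1,\dots,c_n$ and $\Sigma$, with quadratic costs and non-negative effort.
\begin{itemize}
\item[$(i)$] Deciding whether $v^\star$ is at least a given rational number is {\rm NP}-hard, even in the one-factor model with all $\rho_i>0$.
\item[$(ii)$] If $d$ is part of the input and $\mathrm P\ne\mathrm{NP}$, no algorithm computes $v^\star$ within relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{itemize}
\end{theorem}

On the other hand, the trace of $L$ is less than $1$, whatever the size of the team and the correlations. This limits the interactions enough for any fixed accuracy to be within reach.

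\begin{theorem}[Approximation scheme]\label{th:approx}
Let $\Sigma\succ0$ and $\kappa\in\N^\star$, with quadratic costs and non-negative effort. A vector $b$ satisfying
\[
\Psi(b)\ge\bigg(1-\frac8\kappa\bigg)v^\star
\]
can be found by solving at most $8^\kappa$ concave piecewise quadratic programmes in $n$ variables with sign constraints, computing a leading eigenvector of $L$, and making at most $n$ explicit moves of two coordinates.
\end{theorem}

By Theorem \ref{th:main}.$(i)$, the linear contract built on this vector delivers the surplus $\Psi(b)$.

\subsection{Economic interpretation of idle agents}

\paragraph{Idle agents share the principal's position.}
At an optimum, an idle agent $i$ has $\lambda_i=0$. By \eqref{eq:z}, $z^i/\tau_i=z^0/\tau_0$, so he holds the principal's exposure scaled by his own risk tolerance. The team gives up his output and gains capacity to bear risk. His own-signal loading is
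\[
b_i=\theta_i\bigg(1-\sum_{j\in A}\Pi_{i,j}\tau_j\lambda^A_j\bigg).
\]
For this to be negative, his signal must be a valuable enough hedge for the active agents. In particular, nobody is idle when $\Pi$ is diagonal.

\paragraph{The role of the principal's risk aversion.}
By Theorem \ref{th:loss}, ruling out negative own-signal loadings costs at most $1/9$ of the surplus when $\gP\le\bar\gamma$. When $\gP/\bar\gamma$ is large, it can cost almost all of it. This gain rests on two features of the model: agents are unable to degrade their signals, and their liability is unlimited.

\appendix
\section{Technical proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Step $1$: verification.} Let $(b,a)$ be bounded and predictable with compatible values, and let $\xi=\xi(b,a)$. Then $a\in\Ac$, and $k_i(a^i)=a^ib^i-k_i^\ast(b^i)$ is bounded. If $\beta\in\Ac$ differs from $a$ only in coordinate $i$, then \eqref{eq:feas} and \eqref{eq:xi} give
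\[
\mathrm e^{-\gamma_i(\xi^i-K_T^{i,\beta})}=\mathrm e^{-\gamma_ir_i}\,\Ec\bigg(-\gamma_i\int_0^\cdot z^i(b_t)\cdot\d N_t^\beta\bigg)_T\exp\bigg(\gamma_i\int_0^T\big(k_i^\ast(b_t^i)+k_i(\beta_t^i)-b_t^i\beta_t^i\big)\d t\bigg).
\]
The stochastic exponential has a bounded integrand, hence expectation $1$ under $\P^\beta$. The last integrand is non-negative and vanishes for $\beta=a$. So $(\xi,a)$ is admissible. By Lemma \ref{lem:risk},
\[
w\cdot X_T-1_n\cdot\xi=1_n\cdot(q_0-r)+\int_0^Tz^0(b_t)\cdot\d N_t^a+\int_0^T\bigg(\frac{\gamma_0}2\|z^0(b_t)\|_\Sigma^2+\Psi(b_t)-\frac{\|w\|_\Sigma^2}{2\tau}\bigg)\d t.
\]
If $\Psi(b_t)$ equals a constant $x$, the principal's utility is therefore $\Uc(x)$. This proves $(i)$, and shows that the pairs described in $(iii)$ attain $\Uc(\max\Psi)$.

\medskip
\emph{Step $2$: certainty equivalents.} Let $(\xi,\alpha)$ be admissible. We may assume that the principal's utility is finite. Write $N\coloneqq N^\alpha$ and $K^i\coloneqq K^{i,\alpha}$. Participation implies $K_T^i<\infty$ almost surely. Set
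\[
\pi^0\coloneqq w\cdot X_T-1_n\cdot\xi,\qquad \pi^i\coloneqq\xi^i-K_T^i,\quad i\in[n],
\]
and define $Y^i$, for $i\in\{0,\dots,n\}$, by $\mathrm e^{-\gamma_iY_t^i}\coloneqq\E^{\P^\alpha}[\mathrm e^{-\gamma_i\pi^i}|\Fc_t]$. These are positive martingales. The representation property is preserved by an equivalent change of measure, see Jacod and Shiryaev \cite[Theorem III.5.24]{JS}, so every $\P^\alpha$--local martingale is a constant plus an integral against $N$. Hence there are predictable processes $Z^i$, with $\int_0^T\|Z^i_t\|^2\d t<\infty$ almost surely, such that
\begin{equation}\label{eq:Y}
\d Y_t^i=Z_t^i\cdot\d N_t+\frac{\gamma_i}2\|Z_t^i\|_\Sigma^2\d t,\qquad Y_T^i=\pi^i.
\end{equation}
Moreover, $Y_0^i\ge r_i$ for $i\in[n]$. Put $b^i\coloneqq Z^i\cdot e_i$.

\medskip
\emph{Step $3$: incentive compatibility.} We claim that $\alpha^i\in\hat A_i(b^i)$. The graph of $k_i$ over $\{k_i<\infty\}$ has a countable dense subset, so $k_i^\ast$ is a supremum over a fixed countable set of actions. If the claim fails, there are thus $a\in\{k_i<\infty\}$ and $m>0$ such that the predictable set
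\[
F\coloneqq\{\delta>0,\ |\alpha^i|\le m\},\qquad \delta\coloneqq(a-\alpha^i)b^i-k_i(a)+k_i(\alpha^i),
\]
has positive measure. Let $\beta$ be obtained from $\alpha$ by replacing $\alpha^i$ with $a$ on $F$. The process $\zeta\coloneqq(\beta^i-\alpha^i)\Sigma^{-1}e_i$ is bounded. Hence $\beta\in\Ac$, with $\d\P^\beta/\d\P^\alpha=\Ec(\int_0^\cdot\zeta_t\cdot\d N_t)_T$. By \eqref{eq:Y},
\[
U^i(\xi,\beta)=-\mathrm e^{-\gamma_iY_0^i}\,\E^{\P^\alpha}\bigg[\Ec\bigg(\int_0^\cdot(\zeta_t-\gamma_iZ^i_t)\cdot\d N_t\bigg)_T\exp\bigg(-\gamma_i\int_0^T\delta_t\mathbf 1_F\,\d t\bigg)\bigg].
\]
The stochastic exponential is a positive supermartingale. The last factor is at most $1$, and is smaller than $1$ with positive probability. So $U^i(\xi,\beta)>-\mathrm e^{-\gamma_iY_0^i}=U^i(\xi,\alpha)$, which contradicts the equilibrium property.

\medskip
\emph{Step $4$: an a priori bound.} Let $Y\coloneqq\sum_{i=0}^nY^i$, $K\coloneqq\sum_{i=1}^nK^i$ and $\bar h\coloneqq\sum_{i=1}^nk_i^\ast(1)$. Then
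\[
Y_T=w\cdot X_T-K_T\le w\cdot X_t-K_t+\bar h(T-t)+w\cdot(N_T-N_t).
\]
Since $\theta_i\gamma_i=1/\tau$ and $\sum_{i=0}^n\theta_i=1$, the conditional inequalities of H\"older and Jensen yield
\[
\mathrm e^{-Y_t/\tau}=\prod_{i=0}^n\E^{\P^\alpha}\big[\mathrm e^{-\gamma_i\pi^i}\big|\Fc_t\big]^{\theta_i}\ge\E^{\P^\alpha}\big[\mathrm e^{-Y_T/\tau}\big|\Fc_t\big]\ge\mathrm e^{-(w\cdot X_t-K_t+\bar h(T-t))/\tau}.
\]
Let $v\coloneqq\max\Psi-\|w\|_\Sigma^2/(2\tau)$. The continuous process
\[
D_t\coloneqq Y_t-w\cdot X_t+K_t-v(T-t)
\]
is therefore bounded above by a constant $\bar D$, and $D_T=0$. With $p\coloneqq\sum_{i=0}^nZ^i$, it satisfies
\[
\d D_t=(p_t-w)\cdot\d N_t+(v-\ell_t)\d t,\qquad \ell_t\coloneqq\sum_{i=1}^n\big(\alpha_t^i-k_i(\alpha_t^i)\big)-\frac12\sum_{i=0}^n\gamma_i\|Z_t^i\|_\Sigma^2.
\]

\medskip
\emph{Step $5$: the upper bound.} For $x\in\R^{n+d}$, define
\[
H(x)\coloneqq\sup_{z^1,\dots,z^n}\bigg\{\sum_{i=1}^n\Big(h_i(z^i\cdot e_i)-\frac{\gamma_i}2\|z^i\|_\Sigma^2\Big)-\frac{\gamma_0}2\Big\|x-\sum_{i=1}^nz^i\Big\|_\Sigma^2\bigg\}.
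\]
Step 3 gives $\ell_t\le H(p_t)$, and Lemma \ref{lem:risk} gives $H(w)=v$. The function $H$ is finite and at most $\bar h$. It is locally Lipschitz, because $H+\frac{\gamma_0}2\|\cdot\|_\Sigma^2$ is a supremum of affine functions. These two facts provide $\Lambda>0$ such that $H(x)\le v+\Lambda\|x-w\|$ for all $x$. Consequently,
\[
\chi_t\coloneqq v-\ell_t+(\Lambda+1)\|p_t-w\|\ge\|p_t-w\|.
\]
Let $u\coloneqq(p-w)/\|p-w\|$, with $u\coloneqq0$ where $p=w$. As $u$ is bounded, $\widetilde N\coloneqq N-(\Lambda+1)\int_0^\cdot u_t\d t$ is a Brownian motion with covariance $\Sigma$ under some $\widetilde\P\sim\P^\alpha$. We have $\d D_t=(p_t-w)\cdot\d\widetilde N_t+\chi_t\d t$. Thus $\bar D-D+\int_0^\cdot\chi_t\d t$ is a non-negative $\widetilde\P$--local martingale, hence a supermartingale, and
\begin{equation}\label{eq:key}
0\le\E^{\widetilde\P}\bigg[\int_0^T\chi_t\d t\bigg]\le-D_0.
\end{equation}
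It follows that
\[
Y_0^0=D_0+1_n\cdot q_0+vT-\sum_{i=1}^nY_0^i\le1_n\cdot(q_0-r)+vT.
\]
The principal's utility is $-\mathrm e^{-\gamma_0Y_0^0}$, so $(ii)$ is proved.

\medskip
\emph{Step $6$: the case of equality.} If $(\xi,\alpha)$ is optimal, then $D_0=0$ and $Y_0^i=r_i$ for $i\in[n]$. By \eqref{eq:key}, $\chi=0$, so $p=w$ and $\ell=v$. By Lemma \ref{lem:risk}, the latter equality reads
\[
\big(\max\Psi-\Psi(b)\big)+\sum_{i=1}^n\big(h_i(b^i)-\alpha^i+k_i(\alpha^i)\big)+\frac12\sum_{i=0}^n\gamma_i\|Z^i-z^i(b)\|_\Sigma^2=0.
\]
Every term is non-negative, by Step 3. Hence $(b,\alpha)\in\Mc$ and $Z^i=z^i(b)$, and \eqref{eq:Y} gives $\xi=\xi(b,\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $n\ge2$ and let $x_0,x_1,\dots,x_{n-1}\in\N^d\setminus\{0\}$. We ask whether $x_0$ is the sum of a subfamily of $x_1,\dots,x_{n-1}$. For $d=1$, this is \textsc{Subset Sum}. For vectors in $\{0,1\}^d$ and $x_0=1_d$, it is \textsc{Exact Cover}. Both problems are NP-complete, see Garey and Johnson \cite{GJ}. We write $|x|$ for the $\ell^1$-norm.

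\medskip
\emph{Step $1$: a formula for $v_A$.} Here $\theta=\vartheta1_n$, with $\vartheta\coloneqq\gP/(n(1+\gP))<1/2$. Let $U\ge0$ be an $n\times d$ matrix with rows $u_i^\top$, let $p_i>0$, and set
\[
\Sigma\coloneqq\begin{pmatrix}V&VU\\U^\top V&\mathrm I_d+U^\top VU\end{pmatrix}\succ0,\qquad V\coloneqq\Diag[1/p_1,\dots,1/p_n].
\]
Then $\Pi=V^{-1}+UU^\top\ge0$, so $v^\star=\max_Av_A$. If $d=1$ and $p_i\ge nu_i^2>0$, this is a one-factor model with $\rho_i>0$, because $\sigma^2>1$ and $\rho_i^2=nu_i^2/(p_i\sigma^2)<1$. In general,
\[
C+G=\Diag[\delta_1,\dots,\delta_n]-\vartheta UU^\top,\qquad \delta_i\coloneqq c_i+(1-\vartheta)p_i+\|u_i\|^2.
\]
Maximising over $\lambda$ supported on $A$ and over $t\in\R^d$, we get
\begin{align*}
(1_n-\theta)\cdot\lambda^A&=\max_\lambda\big\{2(1-\vartheta)1_n\cdot\lambda-\|\lambda\|^2_{C+G}\big\}\\
&=\max_{\lambda,t}\bigg\{\sum_{i\in A}\big(2(1-\vartheta+t\cdot u_i)\lambda_i-\delta_i\lambda_i^2\big)-\frac{\|t\|^2}\vartheta\bigg\}.
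\end{align*}
Taking the maximum in $\lambda$ first, we obtain
\[
2v_A=\min_{t\in\R^d}F_A(t),\qquad F_A(t)\coloneqq\frac{\|t\|^2}\vartheta+\sum_{i\in A}\bigg(\frac1{c_i}-\frac{(1-\vartheta+t\cdot u_i)^2}{\delta_i}\bigg).
\]
The quadratic $F_A$ is bounded below, hence convex, and its Hessian is at most $(2/\vartheta)\mathrm I_d$.

\medskip
\emph{Step $2$: the parameters.} Let $M\coloneqq6n\sum_{i=0}^{n-1}|x_i|$. For $i<n$, put
\[
u_i\coloneqq(1+\vartheta)\frac{x_i}{|x_i|},\qquad c_i\coloneqq\frac{(1+\vartheta)M}{2|x_i|},\qquad p_i\coloneqq\frac{3c_i-\|u_i\|^2}{1-\vartheta}.
\]
Then $\delta_i=4c_i$. Since $c_i\ge3n$ and $\|u_i\|\le2$, we have $p_i\ge4n\ge n\|u_i\|^2$. For the last agent, let
\[
y\coloneqq\frac{1_d}\vartheta-\frac{x_0}M,\quad \zeta\coloneqq\frac{\vartheta(1-\vartheta)}{(n+1)d},\quad u_n\coloneqq\zeta\frac y{|y|},\quad p_n\coloneqq n\zeta^2,
\]
and choose $c_n$ so that $\delta_n=\zeta(1-\vartheta+\zeta)/|y|$. The entries of $y$ lie in $(1,1/\vartheta]$, and $\zeta\le\vartheta/3$. Therefore $(n+1)\zeta^2<\delta_n\le\zeta$. As $\|u_n\|\le\zeta$, it follows that $p_n\ge n\|u_n\|^2$ and $n\vartheta\zeta^2<c_n<\delta_n$. In particular,
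\[
\chi\coloneqq\frac1{c_n}-\frac{(1-\vartheta+\zeta)^2}{\delta_n}\qquad\text{satisfies}\qquad 1\le\frac{\vartheta-\zeta}{\delta_n}\le\chi\le\frac1{n\vartheta\zeta^2}.
\]
All these numbers are rational and computable in polynomial time.

\medskip
\emph{Step $3$: the reduction.} For $i<n$, we have $1-\vartheta+1_d\cdot u_i=2$. Hence
\[
F_A(1_d)=\frac d\vartheta+\chi\mathbf 1_{\{n\in A\}},\qquad\text{and, if }n\in A,\qquad \nabla F_A(1_d)=\frac2M\bigg(x_0-\sum_{i\in A\setminus\{n\}}x_i\bigg).
\]
The bound on the Hessian gives $2v_A\le F_A(1_d)-\vartheta\|\nabla F_A(1_d)\|^2/4$. By convexity, equality holds when the gradient vanishes. So $2v^\star=d/\vartheta+\chi$ if some subfamily sums to $x_0$, and $2v^\star\le d/\vartheta+\chi-\vartheta/M^2$ otherwise. Taking $d=1$ proves $(i)$. For \textsc{Exact Cover}, the numbers $M$, $1/\vartheta$ and $\chi$ are bounded by a polynomial in $(n,d)$. The relative gap between the two cases is then at least the inverse of a polynomial, which proves $(ii)$.
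\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
The function $\Psi$ is concave on each orthant. If $n\le3\kappa$, we maximise it on each of them. Assume now that $n>3\kappa$, and let $\varepsilon\coloneqq4/\kappa$ and $M\coloneqq G^{-1}-\Delta^{-1}\succeq0$.

\medskip
Let $u$ be a leading eigenvector of $L$, and $W\coloneqq\{x\in\R^n:u\cdot\Delta^{-1/2}x=0\}$. Since $\mathrm{Tr}[L]<1$, the eigenvalues of $L$ on $u^\perp$ are at most $1/2$. For $x\in W$ and $y\coloneqq\Delta^{-1/2}x$, \eqref{eq:G} thus gives
\begin{equation}\label{eq:W}
\|x\|_M^2=y^\top L(\mathrm I_n-L)^{-1}y\le2y^\top Ly\le\|x\|_{\Delta^{-1}}^2.
\end{equation}
Apply Lemma \ref{lem:env} to
\[
g_i(t)\coloneqq h_i(t)-\frac{1+\varepsilon}{2\Delta_i}(t-\theta_i)^2,
\]
and denote the resulting objects by $\hat g_i$, $t_i^\pm$ and $\beta_i$. Let $\Hc$ be the union of a set of $2\kappa$ indices with the largest $\beta_i$ and a set of $\kappa$ indices with the largest $\theta_i$. Let $\beta$ be the smallest $\beta_i$ in the first set. Then $|\Hc|\le3\kappa$, and every $i\notin\Hc$ satisfies $\beta_i\le\beta$ and $\theta_i\le1/\kappa$.

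\medskip
\emph{Step $1$: we have $\beta\le\varepsilon v^\star$.} For the $2\kappa$ indices of the first set, let $x_i\coloneqq\beta t_i^+/(2\beta_i)\in(0,1/2)$. Let $x_i\coloneqq0$ for all other indices. On the first set, $|1-\theta_i-x_i|\le1-x_i$. The concavity of $h_i$ on $[0,\infty)$ and Lemma \ref{lem:env} then give
\[
h_i(\theta_i+x_i)\ge h_i(x_i)\ge\frac\beta2,\qquad \frac{x_i^2}{\Delta_i}\le\frac{\beta^2}{8\beta_i}\le\frac\beta8.
\]
Split these indices into $\kappa$ pairs. In each pair, select the coordinate whose contribution to $u\cdot\Delta^{-1/2}x$ is larger in absolute value, and multiply it by a number in $[-1,1]$ so that the two contributions cancel. The new vector $x$ lies in $W$, and one coordinate of each pair is unchanged. All entries of $\theta+x$ are below $2$, so all the terms $h_i(\theta_i+x_i)$ are non-negative. By \eqref{eq:W},
\[
v^\star\ge\Psi(\theta+x)\ge\frac{\kappa\beta}2-\|x\|_{\Delta^{-1}}^2\ge\frac{\kappa\beta}4.
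\]

\medskip
\emph{Step $2$: relaxation.} Define
\begin{gather*}
\Phi(b)\coloneqq\sum_{i\in\Hc}g_i(b_i)+\sum_{i\notin\Hc}\hat g_i(b_i)-\frac12\|b-\theta\|_M^2,\\
\widehat\Psi(b)\coloneqq\Phi(b)+\frac\varepsilon2\|b-\theta\|_{\Delta^{-1}}^2=\Psi(b)+\sum_{i\notin\Hc}(\hat g_i-g_i)(b_i).
\end{gather*}
The function $\Phi$ tends to $-\infty$ at infinity. It is concave and piecewise quadratic once the signs of $(b_i)_{i\in\Hc}$ are fixed. At most $8^\kappa$ programmes therefore produce a global maximiser $\tilde b$ of $\Phi$.

\medskip
Let $b^A$ maximise $\Psi$, as in Proposition \ref{prop:sign}.$(ii)$. It is the critical point of $\Psi_A$, whose Hessian is at most $-G^{-1}$, and $\Psi_A(\theta)\ge0$. Hence
\[
v^\star\ge\Psi_A(b^A)-\Psi_A(\theta)\ge\frac12\|b^A-\theta\|_{G^{-1}}^2\ge\frac12\|b^A-\theta\|_{\Delta^{-1}}^2.
\]
We deduce that $\widehat\Psi(\tilde b)\ge\Phi(\tilde b)\ge\Phi(b^A)\ge(1-\varepsilon)v^\star$.

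\medskip
\emph{Step $3$: rounding.} Start from $b=\tilde b$, and call $i\notin\Hc$ fractional if $b_i\in(t_i^-,t_i^+)$. Suppose that $i\ne j$ are both fractional, and choose a non-zero $x\in W$ supported on $\{i,j\}$. The corresponding $2\times2$ block of $L$ has trace $\theta_i+\theta_j\le2/\kappa$. So \eqref{eq:W} gives $\|x\|_M^2\le\varepsilon\|x\|_{\Delta^{-1}}^2$.

\medskip
Consider the bounded segment of the line $b+\R x$ on which coordinates $i$ and $j$ stay in $[t_i^-,t_i^+]$ and $[t_j^-,t_j^+]$. There, $\hat g_i$ and $\hat g_j$ are affine, so the second derivative of $\widehat\Psi$ in the direction $x$ is $\varepsilon\|x\|_{\Delta^{-1}}^2-\|x\|_M^2\ge0$. Moving to the better endpoint does not decrease $\widehat\Psi$, and it reduces the number of fractional indices. After at most $n$ moves, at most one fractional index remains. By Lemma \ref{lem:env} and Steps 1 and 2, the final vector satisfies
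\[
\Psi(b)\ge\widehat\Psi(b)-\beta\ge(1-2\varepsilon)v^\star=\bigg(1-\frac8\kappa\bigg)v^\star.\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AS} A.A. Ageev and M.I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8:307--328, 2004.
\bibitem{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1(3):225--245, 1976.
\bibitem{BPT} I. Ben Tahar, D. Possama\"i, and X. Tan. Optimal incentive scheme for ESG disclosure. arXiv:2604.24344, 2026.
\bibitem{BKR} F. Berg, J.F. K\"olbel, and R. Rigobon. Aggregate confusion: the divergence of ESG ratings. \emph{Review of Finance}, 26(6):1315--1344, 2022.
\bibitem{BP} A. Berman and R.J. Plemmons. \emph{Nonnegative matrices in the mathematical sciences}. SIAM, 1994.
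\bibitem{DEFK} P. D\"utting, T. Ezra, M. Feldman, and T. Kesselheim. Multi-agent contracts. In \emph{Proceedings of STOC}, 2023. arXiv:2211.05434.
\bibitem{EP} R. \'Elie and D. Possama\"i. Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization}, 57(2):1157--1188, 2019.
\bibitem{GJ} M.R. Garey and D.S. Johnson. \emph{Computers and intractability}. Freeman, 1979.
\bibitem{HS} N. Hern\'andez Santib\'a\~nez. Principal--multiagents problem under equivalent changes of measure: general study and an existence result. arXiv:2208.11575, 2022.
\bibitem{Hol} B. Holmstr\"om. Moral hazard in teams. \emph{The Bell Journal of Economics}, 13(2):324--340, 1982.
\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55(2):303--328, 1987.
\bibitem{HJ} R.A. Horn and C.R. Johnson. \emph{Matrix analysis}. Cambridge University Press, second edition, 2013.
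\bibitem{JS} J. Jacod and A.N. Shiryaev. \emph{Limit theorems for stochastic processes}. Springer, second edition, 2003.
\bibitem{Koo} H.K. Koo, G. Shim, and J. Sung. Optimal multi-agent performance measures for team contracts. \emph{Mathematical Finance}, 18(4):649--667, 2008.
\bibitem{KSS} P. Krueger, Z. Sautner, and L.T. Starks. The importance of climate risks for institutional investors. \emph{The Review of Financial Studies}, 33(3):1067--1111, 2020.
\bibitem{MR} J. Martin and A. R\'eveillac. Analysis of the risk-sharing principal--agent problem through the reverse-H\"older inequality. arXiv:1809.07040, 2018.
\bibitem{San} Y. Sannikov. A continuous-time version of the principal--agent problem. \emph{The Review of Economic Studies}, 75(3):957--984, 2008.
\bibitem{Wil} R. Wilson. The theory of syndicates. \emph{Econometrica}, 36(1):119--132, 1968.
\bibitem{Win} E. Winter. Incentives and discrimination. \emph{American Economic Review}, 94(3):764--773, 2004.
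\end{thebibliography}}

\end{document}
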